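# On the convergence rate of the Douglas–Rachford splitting method with few restarts

Claude

*Autonomous unpublished manuscript*

**Abstract** For a solvable inclusion involving the sum of two maximal monotone operators, He and Yuan showed that $k$ Douglas–Rachford steps reduce the residual to $O(k^{-1/2})$. This order is known to be tight. We show that a single restart from the mean of the iterates improves it to $O(k^{-3/4})$. More generally, at most $r$ restarts from means of consecutive iterates give $O(k^{-1+2^{-(r+1)}})$, with a constant independent of $r$. The budget $k$ is fixed in advance, and no error bound, strong monotonicity or smoothness is assumed. In the worst case over all dimensions, a matching lower bound holds for every deterministic scheme that departs from the Douglas–Rachford step at most $r$ times. Such schemes can therefore reach the optimal order $1/k$ if and only if $r\ge\log_2\log_2k-O(1)$.

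**Keywords** Douglas–Rachford splitting · Convergence rate · Restart · Complexity lower bound

**Mathematics Subject Classification** 47H05 · 65K10 · 90C25

## 1 Introduction

Let $A$ and $B$ be maximal monotone operators on $\mathbb R^n$. The problem is to find $u$ with

$$0\in A(u)+B(u). \tag{1.1}$$

For fixed $\lambda>0$, write $J_A^\lambda=(I+\lambda A)^{-1}$ and $R_A^\lambda=2J_A^\lambda-I$, and similarly for $B$. The Douglas–Rachford method [9, 15] with relaxation factor $\gamma\in(0,2)$ is

$$z^{k+1}=z^k-\gamma e(z^k),\qquad e(z):=\tfrac12\big(z-R_A^\lambda R_B^\lambda z\big). \tag{1.2}$$

Problem (1.1) is solvable exactly when $e$ has a zero $z^*$, and then $J_B^\lambda z^*$ is a solution. With $D=\|z^0-z^*\|$, He and Yuan [11, Theorem 3.1] proved that

$$\|e(z^k)\|\le \frac{D}{\sqrt{\gamma(2-\gamma)(k+1)}}. \tag{1.3}$$

Davis and Yin [8] refined this to $o(k^{-1/2})$ for each fixed problem. The exact worst-case constant was found by Gu and Yang [10] for $\gamma=1$ and by Lieder [13] for $\gamma\ge1$; see also [1]. For $\gamma=1$ it is attained by a linear problem in the plane, so the exponent in (1.3) cannot be improved uniformly. Averaging the iterates gives $O(1/k)$ only in weaker measures, such as the $\varepsilon$-enlargement criterion of Monteiro and Svaiter [17]. Indeed, Chen et al. [6] recently showed that the KKT residual of the averaged ADMM iterates can be of order $k^{-1/2}$.

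Faster rates are known for methods that alter every step. Halpern's iteration and the accelerated proximal point method achieve $\|e(z^k)\|\le D/(k+1)$ [12, 14], and Park and Ryu [20] proved that no deterministic method does better in high dimension. A much lighter modification, widely used in linear programming, is to restart occasionally from an average of the iterates. It gives linear convergence under a sharpness condition [2]. To our knowledge, it was not known to improve the exponent in (1.3) without such a condition.

This note determines what restarts can achieve for the general problem (1.1). Assume that a solution exists and that $k$ evaluations of $e$ are allowed. We prove the following.

- One restart from the mean gives a residual of order $Dk^{-3/4}$ (Theorem 3.1).
- For $k\ge2^{r+3}$, an explicit scheme with $r$ restarts from means gives
$$\|e(\hat z)\|\le C_\gamma\,D\,k^{-1+2^{-(r+1)}} \tag{1.4}$$
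at its output $\hat z$, where $C_\gamma$ depends only on $\gamma$ (Theorem 3.2). The exponents are $1/2,\,3/4,\,7/8,\dots$, and the first is that of (1.3).
- If $n\ge3r+6$ and $k\ge128^{2^{r+1}}$, no deterministic scheme with $r$ restarts improves (1.4) by more than a constant factor (Theorem 3.3). This holds even if the restart times, restart points, relaxation factors in $[0,2]$ and output are chosen adaptively.

Corollary 3.1 combines these results into the dimension-free minimax order for all $k$ and $r$. The order $1/k$ itself is not new, and our constant is much larger than that of Halpern's iteration. What is new is the full trade-off. In particular, about $\log_2\log_2k$ of the $k$ steps must be altered to reach the order $1/k$, and this many suffice.

Theorem 3.1 also has a consequence for the unmodified method (1.2). Up to a constant factor, $D$ in (1.3) can be replaced by the largest displacement from $z^0$ during the first $O(\sqrt k)$ steps, and then no solution needs to exist.

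Several ingredients come from earlier work. Comparing an orbit with that of an approximate zero, as in Lemma 2.1, is familiar from the study of inconsistent problems [16, 21]. Lemma 2.2 combines the transportation formula with the Brøndsted–Rockafellar property of enlargements [4, 5]. Following one method by another to reduce a residual appears in convex minimization in [19], and $\log\log$ schedules of a similar form occur for batched bandits [22]. The lower bound uses a resisting oracle in the sense of [18].

## 2 Preliminaries

We begin with the measure of accuracy. For $z\in\mathbb R^n$, put $u=J_B^\lambda z$ and $u'=J_A^\lambda(2u-z)$. Then $b=(z-u)/\lambda\in B(u)$ and $a=(2u-z-u')/\lambda\in A(u')$, and

$$e(z)=u-u'=\lambda(a+b).$$

Thus $\|e(z)\|$ controls both primal and dual infeasibility. An *evaluation* at $z$ is the computation of $u$ and $u'$.

**Definition 2.1** A *$(k,r)$-scheme* is a deterministic rule that, from a given $z^0$, makes evaluations at points $z^0,\dots,z^{k-1}$ and returns a point $\hat z$. Each new point, including $\hat z$, may depend arbitrarily on the earlier evaluations, subject to one restriction. For all but at most $r$ indices $i\le k-2$,

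$$z^{i+1}=z^i-\gamma_i e(z^i)\quad\text{with some }\gamma_i\in[0,2].$$

The exceptional steps are called *restarts*.

For the upper bounds, fix $\gamma\in(0,2)$ and write $T=I-\gamma e$ and $c_\gamma=\gamma(2-\gamma)$. The map $e$ is firmly nonexpansive [11, Lemma 2.2], that is,

$$\Delta(z,z'):=\langle e(z)-e(z'),z-z'\rangle-\|e(z)-e(z')\|^2\ge0 .$$

Expanding the square gives

$$\|Tz-Tz'\|^2=\|z-z'\|^2-2\gamma\Delta(z,z')-c_\gamma\|e(z)-e(z')\|^2. \tag{2.1}$$

Hence $T$ is nonexpansive. Taking $z'=Tz$ shows that $\|e(Tz)\|\le\|e(z)\|$.

**Lemma 2.1** *For all $w,y\in\mathbb R^n$ and every integer $N\ge0$,*

$$\|e(T^Nw)\|\le\|e(y)\|+\frac{\|w-y\|}{\sqrt{c_\gamma(N+1)}}.$$

*Proof* Summing (2.1) along the two orbits gives
$$c_\gamma\sum_{i=0}^N\|e(T^iw)-e(T^iy)\|^2\le\|w-y\|^2 .$$
Choose an index $i$ with the smallest summand. The claim follows from $\|e(T^Nw)\|\le\|e(T^iw)\|$ and $\|e(T^iy)\|\le\|e(y)\|$. □

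Lemma 2.1 shows that a restart point need not have a small residual itself. It is enough that it lie near a point that does. To locate such a point, consider a set $\mathcal I$ of $m$ indices. Let $\bar z$ and $\bar e$ be the means of $z^i$ and $e(z^i)$ over $\mathcal I$, and define the *defect*

$$\varepsilon:=\frac1m\sum_{i\in\mathcal I}\langle e(z^i),z^i-e(z^i)\rangle-\langle\bar e,\bar z-\bar e\rangle=\frac1{m^2}\sum_{\substack{i,j\in\mathcal I\\ i<j}}\Delta(z^i,z^j)\ge0. \tag{2.2}$$

The equality is the pairwise formula for a covariance. The first expression shows that $\varepsilon$ can be computed from running sums, without further evaluations.

**Lemma 2.2** *For every $\sigma>0$ there is $y\in\mathbb R^n$ such that*

$$\|e(y)-\bar e\|\le\sigma,\qquad \|y-\bar z\|\le\varepsilon/\sigma .$$

*Proof* For every $y$,

$$0\le\frac1m\sum_{i\in\mathcal I}\Delta(y,z^i)=\langle e(y)-\bar e,y-\bar z\rangle-\|e(y)-\bar e\|^2+\varepsilon. \tag{2.3}$$

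Let $\tau=\varepsilon/\sigma^2$. Since $e$ is monotone and continuous, Minty's theorem provides $y$ with $y+\tau e(y)=\bar z+\tau\bar e$. Substituting $y-\bar z=-\tau(e(y)-\bar e)$ in (2.3) gives
$$(1+\tau)\|e(y)-\bar e\|^2\le\varepsilon=\tau\sigma^2 .$$
Both assertions follow. □

The next lemma bounds the total defect of all blocks of an orbit by the displacements within the first block.

**Lemma 2.3** *Let $z^i=T^iz^0$ and $m\ge1$. For $t\ge0$, let $\bar e_t$ and $\varepsilon_t$ be the mean residual and the defect of the block $\{tm,\dots,tm+m-1\}$. Then*

$$\|\bar e_t\|\le\frac{\|z^m-z^0\|}{\gamma m},\qquad \sum_{t\ge0}\varepsilon_t\le\frac1{2\gamma m^2}\sum_{h=1}^{m-1}\|z^h-z^0\|^2 .$$

*Proof* The first inequality follows from $\gamma m\bar e_t=z^{tm}-z^{tm+m}$ and the nonexpansiveness of $T$. For each lag $h\ge1$, summing (2.1) over the pairs $(z^i,z^{i+h})$ gives

$$2\gamma\sum_{i\ge0}\Delta(z^i,z^{i+h})\le\|z^h-z^0\|^2 .$$

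Two distinct indices in the same block differ by at most $m-1$, and no pair belongs to two blocks. The second inequality therefore follows from (2.2). □

This suggests the following restart rule.

> **Procedure $\mathcal P(z^0;m,b)$.** Perform $mb$ steps of (1.2) from $z^0$. Divide $z^0,\dots,z^{mb-1}$ into $b$ consecutive blocks of length $m$. Return the mean of the first block that has the smallest defect.

The procedure stores only a fixed number of vectors.

**Corollary 2.1** *Let $\mu,\sigma>0$, $m=\lceil\mu\rceil$ and $b\ge1$. Suppose that some $y$ satisfies*

$$\|e(y)\|\le\delta,\qquad\|z^0-y\|\le\gamma\mu\sigma/2 .$$

*Then, for $\bar z=\mathcal P(z^0;m,b)$, there is $y'$ with*

$$\|e(y')\|\le\delta+2\sigma,\qquad\|\bar z-y'\|\le\frac{\gamma\mu^2(\delta+\sigma)^2}{2mb\,\sigma}.$$

*Proof* Since $T$ is nonexpansive and the residuals along the orbit of $y$ do not increase,

$$\|z^h-z^0\|\le2\|z^0-y\|+\|T^hy-y\|\le\gamma(\mu\sigma+h\delta).$$

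Taking $h=m\ge\mu$, Lemma 2.3 gives $\|\bar e_t\|\le\delta+\sigma$ for every block. For $h\le m-1<\mu$ we have $\|z^h-z^0\|\le\gamma\mu(\delta+\sigma)$. By Lemma 2.3 again, the smallest of the $b$ defects is at most $\gamma\mu^2(\delta+\sigma)^2/(2mb)$. Apply Lemma 2.2 to the selected block. □

The last lemma is used for the lower bound. For $p\in\mathbb R^n$, a linear map $L$ and $\delta>0$, define

$$\mathcal M(p,L,\delta):=\{(p+Lu,\,u):\ \|u\|\le\delta\}.$$

**Lemma 2.4** *Suppose that $\langle u,Lu\rangle\ge a\|u\|^2$ for all $u$, where $a\ge0$. Let $(x,v)$ be monotonically related to $\mathcal M(p,L,\delta)$, meaning that $\langle v-u,x-p-Lu\rangle\ge0$ whenever $\|u\|\le\delta$.*

*(i) If $\|v\|<\delta$, then $x=p+Lv$.*

*(ii) If $\|v\|\ge\delta$ and $\|u\|\le\delta'<\delta$, then $\langle v-u,x-p-Lu\rangle\ge a(\delta-\delta')^2$.*

*Proof* For (i), take $u=v+th$ with $h$ arbitrary, divide by $t$, and let $t\downarrow0$. This gives $\langle h,x-p-Lv\rangle\le0$ for every $h$.

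For (ii), put $t_0=(\delta-\delta')/\|v-u\|\le1$. If $0<t<t_0$, the vector $u_t=u+t(v-u)$ has norm at most $\delta$, and $v-u_t=(1-t)(v-u)$. Hence $\langle v-u,x-p-Lu_t\rangle\ge0$, and so

$$\langle v-u,x-p-Lu\rangle\ge t\langle v-u,L(v-u)\rangle\ge at\|v-u\|^2 .$$

Let $t\uparrow t_0$ and use $\|v-u\|\ge\delta-\delta'$. □

## 3 Main results

We first treat the unmodified method and a single restart, which are two cases of one estimate.

**Theorem 3.1** *Let $z^i=T^iz^0$, and let $m\ge1$ and $N\ge0$ be integers. Put*

$$\bar z=\frac1m\sum_{i=0}^{m-1}z^i,\qquad \rho_m=\max_{0\le h\le m}\|z^h-z^0\|,\qquad \nu=\sqrt{c_\gamma(N+1)}.$$

*Whether or not (1.1) has a solution, every $w\in\mathbb R^n$ satisfies*

$$\|e(T^Nw)\|\le\frac{\rho_m}{\gamma m}+\frac{\sqrt2\,\rho_m}{\sqrt{\gamma m\nu}}+\frac{\|w-\bar z\|}{\nu}. \tag{3.1}$$

*In particular, the following hold.*

*(a) For every $k\ge0$, with $m=\big\lceil\sqrt{(2-\gamma)(k+1)/\gamma}\,\big\rceil$,*

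$$\|e(z^k)\|\le\frac{4\rho_m}{\sqrt{\gamma(2-\gamma)(k+1)}}.$$

*(b) If $e(z^*)=0$ and $D=\|z^0-z^*\|$, then*

$$\|e(T^m\bar z)\|\le\frac{2D}{\gamma m}+\frac{2\sqrt2\,D}{\gamma^{1/2}c_\gamma^{1/4}\,m^{3/4}}.$$

*For $\gamma=1$ and a total of $k=2m$ steps, this is at most $4Dk^{-1}+5Dk^{-3/4}$.*

*Proof* By Lemma 2.3, the first block satisfies $\|\bar e\|\le\rho_m/(\gamma m)$ and $\varepsilon\le\rho_m^2/(2\gamma m)$. Take $y$ from Lemma 2.2 and apply Lemma 2.1. For every $\sigma>0$ we obtain

$$\|e(T^Nw)\|\le\|\bar e\|+\sigma+\frac{\varepsilon}{\sigma\nu}+\frac{\|w-\bar z\|}{\nu}.$$

The infimum of the two middle terms over $\sigma$ is $2\sqrt{\varepsilon/\nu}$, which proves (3.1).

For (a), take $w=z^0$ and $N=k$, and use $\|z^0-\bar z\|\le\rho_m$ and $\gamma m\ge\nu$. For (b), take $w=\bar z$ and $N=m$. Since $\|z^h-z^*\|\le D$ for all $h$, we have $\rho_m\le2D$. □

Part (a) is a local counterpart of the diameter bounds in [3, 7]. Part (b) shows why restarting helps: starting at the mean removes the last term of (3.1).

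To gain more from further restarts, we shorten the averaging blocks from one phase to the next. Given integers $r\ge0$ and $k\ge2^{r+3}$, set

$$q=k^{-2^{-(r+1)}},\qquad \mu_j=2^{-3j-11}k\,q^{2^j},\qquad N_j=2^{-j-3}k. \tag{3.2}$$

> **Restarted scheme.** Put $w^0=z^0$. For $j=0,\dots,r-1$, compute
> $$m_j=\lceil\mu_j\rceil,\qquad b_j=\lceil N_j/m_j\rceil,\qquad w^{j+1}=\mathcal P(w^j;m_j,b_j).$$
> Return $\hat z=T^Nw^r$, where $N=k-\sum_{j<r}m_jb_j$.

The parameters depend only on $k$ and $r$. In particular, $D$ need not be known.

**Theorem 3.2** *Let $r\ge0$, $k\ge2^{r+3}$ and $\gamma\in(0,2)$. The restarted scheme is a $(k,r)$-scheme. For every zero $z^*$ of $e$, its output satisfies*

$$\|e(\hat z)\|\le\left(\frac{2^{14}}\gamma+\sqrt{\frac2{\gamma(2-\gamma)}}\right)\frac{\|z^0-z^*\|}{k^{\,1-2^{-(r+1)}}}. \tag{3.3}$$

*Proof* We first check the budget. For $j<r$ we have $N_j\ge2$ and $\mu_j\le N_j/2$, so $m_j\le N_j$. Consequently $N_j\le m_jb_j\le2N_j$. Since $\sum_j2N_j\le k/2$, the final phase has length $N\ge k/2$.

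Let $D=\|z^0-z^*\|$. We may assume $D>0$, because otherwise every iterate equals $z^*$. Define

$$\sigma_0=\frac{2D}{\gamma\mu_0}=\frac{2^{12}D}{\gamma kq},\qquad\sigma_j=2^{-j}\sigma_0 .$$

We claim that for $j=0,\dots,r$ there is $y^j$ with

$$\|e(y^j)\|\le4(\sigma_0-\sigma_j),\qquad\|w^j-y^j\|\le\gamma\mu_j\sigma_j/2. \tag{3.4}$$

For $j=0$, take $y^0=z^*$. Suppose that (3.4) holds for some $j<r$. Apply Corollary 2.1 with $\mu=\mu_j$, $\sigma=\sigma_j$ and $\delta=4(\sigma_0-\sigma_j)$. It provides $y^{j+1}$ with

$$\|e(y^{j+1})\|\le4\sigma_0-2\sigma_j=4(\sigma_0-\sigma_{j+1}).$$

Moreover, $\delta+\sigma_j\le4\sigma_0$ and $m_jb_j\ge N_j$, so

$$\|w^{j+1}-y^{j+1}\|\le\frac{8\gamma\mu_j^2\sigma_0^2}{N_j\sigma_j}=\frac{\gamma\sigma_{j+1}}2\cdot\frac{2^{3j+8}\mu_j^2}{k}=\frac{\gamma\mu_{j+1}\sigma_{j+1}}2 .$$

The last equality follows from (3.2). This proves the claim.

Since $q^{2^r}=k^{-1/2}$, the case $j=r$ of (3.4) gives

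$$\|w^r-y^r\|\le D\,\frac{\mu_r\sigma_r}{\mu_0\sigma_0}=16^{-r}Dq^{2^r-1}\le\frac{D}{q\sqrt k}.$$

Lemma 2.1 now yields

$$\|e(\hat z)\|\le4\sigma_0+\frac{D}{q\sqrt k\,\sqrt{c_\gamma k/2}}=\left(\frac{2^{14}}\gamma+\sqrt{\frac2{c_\gamma}}\right)\frac D{kq},$$

which is (3.3). □

We have not optimized the constant in (3.3). The exponent, however, is the best possible.

**Theorem 3.3** *Let $r\ge0$, $k\ge128^{2^{r+1}}$, $n\ge3r+6$, $D>0$ and $z^0\in\mathbb R^n$. For every $(k,r)$-scheme there is a maximal monotone operator $A$ such that, with $B=0$, the map $e$ has a zero $z^*$ satisfying $\|z^0-z^*\|\le D$, and*

$$\|e(\hat z)\|\ge\frac{D}{3000\,k^{\,1-2^{-(r+1)}}}.$$

*Proof* When $B=0$, we have $e=I-J_A^\lambda$, and an evaluation at $z$ reveals only $e(z)$. Also, $e(x+v)=v$ if and only if $v\in\lambda A(x)$. We answer the evaluations one at a time, recording the answer $v$ at $z$ as the pair $(z-v,v)$. The operator $A$ is chosen at the end. The idea is to keep the iterates on slowly damped rotations, and to introduce a faster rotation in a new plane whenever the scheme approaches the current solution.

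*Step 1. Parameters.* Let $q=k^{-2^{-(r+1)}}\le1/128$ and $K=8k$. Define

$$\ell_j=4^{j+5}k\,q^{2^j}\quad(0\le j\le r+1),\qquad\eta_0=0,\qquad\eta_j=2^{-j-1}\quad(j\ge1).$$

Direct calculation gives

$$\ell_0\le K,\qquad \ell_{j+1}\le\frac{\ell_j}{32},\qquad\ell_{r+1}=4^{r+6},\qquad\frac{\ell_{j-1}^2}{2K}=\frac{\ell_j}{\eta_j^2}\quad(1\le j\le r+1). \tag{3.5}$$

In particular, $2K\le\ell_j^2\le K^2$ for $j\le r$. For such $j$, let $Q_j$ be $\ell_j$ times the planar rotation through the angle $\arccos(\ell_j/K)$. Let $Q_{r+1}$ be the identity of the plane. For all $j\le r+1$, the map $Q_j-I$ is monotone and $\|Q_j\|\le\ell_j$.

The restarts divide the evaluation points into stages numbered $0,1,\dots$, up to at most $r$. We treat $\hat z$ as one more evaluation point, forming stage $r+1$.

*Step 2. Invariants.* We maintain the set $G$ of recorded pairs, a subspace $V$, and a triple $(p,L,\delta)$ with the following properties.

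(P1) The set $G\cup\mathcal M(p,L,\delta)$ is monotone, and $\|v\|\ge\delta$ for every $(x,v)\in G$.

(P2) We have $p\in V$ and $G\subset V\times V$. There are mutually orthogonal planes $\Pi_i\subset V$, at most one for each stage $i$ reached so far, such that $I+L$ acts as $Q_i$ on $\Pi_i$. On the orthogonal complement of these planes, $I+L=KI$.

Initially,
$$G=\emptyset,\qquad V=\operatorname{span}\{z^0\},\qquad p=z^0,\qquad I+L=KI,\qquad \delta=\delta_0:=\frac{31D}{32\ell_0}.$$
At the start of each later stage, we enlarge $V$ to contain the first point of that stage. This preserves (P2). Since all answers will lie in $V$, so will the other points of the stage.

Two consequences of (P2) will be used. First, suppose that $1\le j\le r+1$ and that only planes with index less than $j$ are present. Then

$$\langle u,Lu\rangle\ge\frac{\ell_j}{\eta_j^2}\|u\|^2\quad\text{for all }u. \tag{3.6}$$

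Indeed, the modulus of $L$ on $\Pi_i$ is $\ell_i^2/K-1\ge\ell_i^2/(2K)$, and on the complement it is $K-1\ge K/2$. Both are at least $\ell_{j-1}^2/(2K)$, so (3.5) applies.

Second, as long as $\Pi_{r+1}$ is absent, the map $C=(I+L)^{-1}$ satisfies $\langle u,Cu\rangle=\|u\|^2/K$ and $\|Cu\|^2\le\|u\|^2/K$. Hence, for every $\gamma'\in[0,2]$,

$$\Big(1-\frac1{2k}\Big)\|u\|^2\le\|u-\gamma'Cu\|^2\le\|u\|^2. \tag{3.7}$$

*Step 3. The answers.* Let $z$ be an evaluation point of stage $j$, and put $\tilde v=(I+L)^{-1}(z-p)\in V$. We use the following rules until Rule 2 or Rule 3 has been applied in this stage.

**Rule 1: $\|\tilde v\|>\delta$.** Extend $(G\cup\mathcal M(p,L,\delta))\cap(V\times V)$ to a maximal monotone subset of $V\times V$. By Minty's theorem, the extension contains a pair $(x,v)$ with $x+v=z$. Answer $v$.

To check (P1), let $\|u\|\le\delta$ and write $u=u'+u''$ with $u'\in V$ and $u''\perp V$. Then

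$$\langle v-u,x-p-Lu\rangle=\langle v-u',x-p-Lu'\rangle+(K-1)\|u''\|^2\ge0 .$$

So the new pair is monotonically related to all of $\mathcal M(p,L,\delta)$. If $\|v\|<\delta$, Lemma 2.4(i) would give $v=\tilde v$, a contradiction. Thus both invariants are preserved.

**Rule 2: $(1-\eta_j)\delta\le\|\tilde v\|\le\delta$.** Answer $\tilde v$ and replace $\delta$ by $\|\tilde v\|$. The new pair belongs to the old set $\mathcal M(p,L,\delta)$, so both invariants are preserved.

**Rule 3: $\|\tilde v\|<\delta':=(1-\eta_j)\delta$.** Choose a plane $\Pi_j\perp V$. This is possible because $\dim V\le3j+1\le n-2$. Define $L'$ by $I+L'=Q_j$ on $\Pi_j$ and $L'=L$ on $\Pi_j^\perp$. Choose $w\in\Pi_j$ with $\|\tilde v+w\|=\delta'$, and put $p'=p-Q_jw$. Then

$$z=p'+(I+L')(\tilde v+w),\qquad\|p'-p\|\le\ell_j\delta'. \tag{3.8}$$

Answer $\tilde v+w$, and replace $(V,p,L,\delta)$ by $(V\oplus\Pi_j,p',L',\delta')$.

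By (3.8), the new pair belongs to the monotone set $\mathcal M(p',L',\delta')$. It remains to compare this set with the earlier pairs. For $j=0$, Rule 3 is applied at $z^0$, and there are no earlier pairs. For $j\ge1$, take an earlier pair $(x,v)$ and any $u$ with $\|u\|\le\delta'$. Write $u=u'+u''$ with $u'\perp\Pi_j$ and $u''\in\Pi_j$. Since $x$, $v$ and $p$ are orthogonal to $\Pi_j$,

$$\langle v-u,x-p'-L'u\rangle=\langle v-u',x-p-Lu'\rangle+\langle u'',p'-p\rangle+\langle u'',L'u''\rangle .$$

By Lemma 2.4(ii) and (3.6), the first term is at least $(\ell_j/\eta_j^2)(\eta_j\delta)^2=\ell_j\delta^2$. By (3.8), the second is at least $-\ell_j\delta'^2$. The third is nonnegative. The sum is therefore nonnegative, and both invariants are preserved.

*Remaining points of the stage.* After Rule 2 or Rule 3, the last answer is $v=(I+L)^{-1}(z-p)$, and $\|v\|=\delta$. If the stage continues, its next point is $z-\gamma'v$ with $\gamma'\in[0,2]$. The corresponding vector $\tilde v$ is $v-\gamma'Cv$. By (3.7),

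$$\Big(1-\frac1{2k}\Big)^{1/2}\delta\le\|\tilde v\|\le\delta .$$

We answer $\tilde v$ and replace $\delta$ by $\|\tilde v\|$, which preserves the invariants as in Rule 2. We continue in this way until the stage ends. In particular, at most one plane is introduced in each stage.

*Step 4. Conclusion.* The number $\delta$ is multiplied by a factor of at least $1-\eta_j$ at most once in stage $j$. Every other change multiplies it by at least $(1-1/(2k))^{1/2}$, and there are at most $k$ such changes. Its final value therefore satisfies

$$\delta\ge\delta_0\Big(1-\frac1{2k}\Big)^{k/2}\prod_{j\ge1}(1-2^{-j-1})\ge\frac{\delta_0}{2\sqrt2}.$$

By (3.5) and (3.8), the final point $p$ satisfies

$$\|p-z^0\|\le\delta_0\sum_{j=0}^{r+1}\ell_j\le\frac{32}{31}\delta_0\ell_0=D .$$

Let $\lambda A$ be a maximal monotone extension of the final set $G\cup\mathcal M(p,L,\delta)$. This operator reproduces every recorded answer. Since the scheme is deterministic, it generates the same points when applied to $A$ and $B=0$. The pair $(p,0)$ lies in the graph of $\lambda A$, so $z^*=p$ is a zero of $e$. Finally, (P1) gives

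$$\|e(\hat z)\|\ge\delta\ge\frac{31D}{64\sqrt2\cdot1024\,kq}\ge\frac{D}{3000\,kq}.$$

This proves the theorem. □

To state the two bounds together, define the minimax residual

$$\mathcal E(k,r)=\sup_{n\ge1}\ \inf_{(k,r)\text{-schemes}}\ \sup\ \|e(\hat z)\| .$$

The inner supremum is over all maximal monotone $A,B$ on $\mathbb R^n$ and all $z^0$ within distance one of a zero of $e$.

**Corollary 3.1** *For all integers $k\ge1$ and $r\ge0$,*

$$\frac1{3000}\,k^{-1+2^{-(r+1)}}\le\mathcal E(k,r)\le2^{16}\,k^{-1+2^{-(r+1)}} .$$

*Consequently, for any sequence $(r_k)$, we have $\mathcal E(k,r_k)=O(1/k)$ if and only if $r_k\ge\log_2\log_2k-O(1)$.*

*Proof* For the upper bound with $k\le2^{16}$, return $z^0$, for which $\|e(z^0)\|\le1$. For larger $k$, apply Theorem 3.2 with $\gamma=1$ and
$$r'=\min\{r,\ \lceil\log_2\log_2k\rceil-1\}.$$
This is allowed because $2^{r'+3}\le8\log_2k\le k$. The bound follows from $k^{2^{-(r'+1)}}\le2k^{2^{-(r+1)}}$.

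If $k^{2^{-(r+1)}}\ge128$, the lower bound is Theorem 3.3. Otherwise it follows from the inequality $\mathcal E(k,r)\ge1/(k+1)$ of Park and Ryu [20], whose construction we recall for completeness.

Take $n=2k+2$ and $z^0=0$, and write $z^k=\hat z$. Choose orthonormal vectors $g_0,\dots,g_k$ successively, with $g_i$ orthogonal to $z^0,\dots,z^i$. Let $U$ be the linear map with $Ug_i=g_{i+1}$ for $i<k$, $Ug_k=-g_0$, and $U=0$ on the orthogonal complement of these vectors. Put
$$F(z)=Uz+\alpha g_0,\qquad \alpha=\frac2{\sqrt{k+1}}.$$
The value $F(z^i)$ depends only on $z^i$ and $g_0,\dots,g_i$, so the successive choice is consistent.

The map $F$ is nonexpansive, so it equals $R_A^\lambda$ for some maximal monotone $A$. With $B=0$ we have $e=(I-F)/2$. Its zero $\frac\alpha2\sum_ig_i$ has norm one. Since $\hat z\perp g_k$, we have $\langle e(\hat z),\sum_ig_i\rangle=-\alpha/2$, and hence $\|e(\hat z)\|\ge1/(k+1)$.

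The last assertion holds because $k^{2^{-(r_k+1)}}$ is bounded exactly when $2^{-r_k}\log_2k$ is bounded. □
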